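# Checking and existence of efficient solutions in multiobjective linear programming with interval costs and interval weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Interval costs and interval weights give rise to six concepts of efficiency in multiobjective linear programming. Hladík classified the complexity of checking them for a nondegenerate basic solution and for an arbitrary feasible point. We refine this classification by the number of criteria and the degree of degeneracy, and we extend it to the question of whether an efficient solution exists at all. The polynomial cases known for nondegenerate basic solutions persist under bounded degeneracy, with exponents of optimal order under the exponential time hypothesis. For two of the concepts, existence is no harder than checking. For the other four, with at least two criteria, it is NP-complete wherever the classification makes checking polynomial, and $\Sigma_2^{\mathrm P}$-complete wherever checking is co-NP-complete. NP-hardness appears already for two criteria over a combinatorial cube, with a single interval cost and a single interval weight. If the costs carry a fixed percentage tolerance, the number of criteria is fixed and the degeneracy is bounded, then existence becomes polynomial for one of these four concepts and stays NP-complete for the other three.

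**Keywords** Multiobjective linear programming · Interval analysis · Weighted scalarization · Degeneracy · Computational complexity

## 1 Introduction

Let $A\in\mathbb Q^{m\times n}$ and $b\in\mathbb Q^m$ describe a nonempty polyhedron, and let the rows of $C\in\mathbb R^{p\times n}$ be $p$ criteria. The efficient solutions of

$$\max\ Cx\ \text{ subject to }\ Ax\le b \tag{1}$$

are the optimal solutions of the scalarizations

$$\max\ \lambda^TCx\ \text{ subject to }\ Ax\le b \tag{2}$$

with weights $\lambda>0$ (Ehrgott 2005).

When $C$ is only known to lie in an interval matrix $\boldsymbol C=[\underline C,\overline C]$, one usually asks for efficiency in some scenario or in every scenario (Bitran 1980; Inuiguchi and Sakawa 1996). The second property is co-NP-complete to check, even for one criterion if the point may be degenerate (Hladík 2012). Hladík (2023) also confined the weights to an interval vector $\boldsymbol\lambda=[\underline\lambda,\overline\lambda]$ with $\underline\lambda>0$. We work in this model, with rational endpoints.

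**Concepts of efficiency.** A feasible point $x^*$ is efficient of a given type if the statement "$x^*$ is optimal in (2)" holds under the corresponding quantifiers:

- (I) $\exists\lambda\in\boldsymbol\lambda\ \exists C\in\boldsymbol C$;
- (II) $\exists\lambda\in\boldsymbol\lambda\ \forall C\in\boldsymbol C$;
- (III) $\forall C\in\boldsymbol C\ \exists\lambda\in\boldsymbol\lambda$;
- (IV) $\forall\lambda\in\boldsymbol\lambda\ \exists C\in\boldsymbol C$;
- (V) $\exists C\in\boldsymbol C\ \forall\lambda\in\boldsymbol\lambda$;
- (VI) $\forall\lambda\in\boldsymbol\lambda\ \forall C\in\boldsymbol C$.

The *checking problem* asks whether a given point is efficient of a given type. The *existence problem* asks whether some feasible point is.

Hladík (2023) classified checking in two situations. For a nondegenerate basic solution, (III) and (IV) are co-NP-complete and the other types are polynomial. For an arbitrary point, only (I) stays polynomial, although (IV) and (V) are tractable for fixed $p$. He solved the existence problem for (I) and suggested midpoint scalarization as a heuristic for the other types.

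**Main results.** Let $A_J$ consist of the rows of $A$ that are active at $x^*$. We call $k=|J|-\operatorname{rank}A_J$ the *degeneracy* of $x^*$. Thus a nondegenerate basic solution has $k=0$. In the existence problem, a bound on $k$ is a promise about all feasible points.

**Table 1** Complexity of checking / existence. Every entry other than P denotes completeness.

| Case | $k$ bounded, $p$ fixed | $k$ bounded, $p$ free | $k$ free, $p$ fixed | $k$ and $p$ free |
|---|---|---|---|---|
| (I) | P / P | P / P | P / P | P / P |
| (II) | P / NP | P / NP | co-NP / $\Sigma_2^{\mathrm P}$ | co-NP / $\Sigma_2^{\mathrm P}$ |
| (III) | P / NP | co-NP / $\Sigma_2^{\mathrm P}$ | co-NP / $\Sigma_2^{\mathrm P}$ | co-NP / $\Sigma_2^{\mathrm P}$ |
| (IV) | P / NP | co-NP / $\Sigma_2^{\mathrm P}$ | P / NP | co-NP / $\Sigma_2^{\mathrm P}$ |
| (V) | P / NP | P / NP | P / NP | co-NP / $\Sigma_2^{\mathrm P}$ |
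| (VI) | P / P | P / P | co-NP / co-NP | co-NP / co-NP |

**Theorem 1** *Table 1 is valid for every constant bound on $k$ and every fixed $p\ge2$. The hardness results for existence hold in the strong sense and for bounded feasible sets. For (II)–(V), existence is NP-hard even if $p=2$, the feasible set is a nondegenerate combinatorial cube, and only one cost coefficient and one weight are proper intervals.*

Hladík's two tables correspond to the checking entries of the last column and, for basic solutions with $k=0$, of the second column.

The last sentence of Theorem 1 is sharp. If $p=1$, or if $\boldsymbol C$ or $\boldsymbol\lambda$ is a single point, then each of (II)–(V) coincides with (I) or (VI). For those two types, existence is no harder than checking.

The second theorem quantifies how checking becomes hard as $k$ or $p$ grows. Here $L$ is the bit size of the input, and $f$ is any computable function.

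**Theorem 2**

*(a) Types (II), (V) and (VI) can be checked in time $L^{O(k+1)}$, and type (III) in time $L^{O(k+p)}$.*

*(b) Under the exponential time hypothesis (ETH), none of these four types can be checked in time $f(k)L^{o(k)}$. For (II), (III) and (VI) this holds even if $p=1$. Moreover, (III) cannot be checked in time $f(p)L^{o(p)}$, even if $k=0$.*

*(c) Under the strong exponential time hypothesis (SETH), there is no $\varepsilon>0$ for which (IV) can be checked in time $(2-\varepsilon)^pL^{O(1)}$, even if $k=0$.*

By (c), the factor $2^p$ in Hladík's test for (IV) is optimal under SETH.

**Origin of the techniques.** Our hard instances are deformed cubes in the tradition of Klee and Minty (1972) and Amenta and Ziegler (1999). It is known that a single parameter can generate exponentially many optimal bases (Murty 1980; Gärtner et al. 2013). Simulating circuits by linear programs is also classical (Dobkin et al. 1979).

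Disser and Skutella (2019) encoded NP-hard problems in the path of the simplex method. Sugishita and Carvalho (2025) read a truth assignment from the digits of one parameter of a bilevel program, and removed large constants by auxiliary variables. We use both of their ideas in a different form. Related hardness results concern inverse linear programs (Buchheim and Duer 2025) and zonotope containment parameterized by the dimension (Froese et al. 2025). The feature needed here is a polytope whose normal cones follow the sign patterns of a prescribed circuit. This lets us ask that one point stay optimal while the data vary.

**Roadmap.** Section 2 gives the algorithms for checking. Section 3 treats existence and proves all the lower bounds. Examples follow in Sect. 4, and percentage tolerances are the subject of Sect. 5.

**Notation.** Inequalities and absolute values are entrywise. The midpoints and radii are $C_c,\lambda_c$ and $C_\Delta,\lambda_\Delta$. For sign vectors $s$ of suitable length, put $C_s=C_c+C_\Delta\operatorname{diag}(s)$ and $\lambda_s=\lambda_c+\operatorname{diag}(s)\lambda_\Delta$.

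## 2 Checking a given solution

Fix a feasible point $x^*$ of degeneracy $k$. Its tangent cone $T=\{d;\ A_Jd\le0\}$ and its normal cone $N=\{A_J^Ty;\ y\ge0\}$ are polar to each other. The point $x^*$ is optimal in (2) if and only if $C^T\lambda\in N$. We use three results of Hladík (2023, Sect. 4).

- **(H1)** Checking and existence for (I) are solvable by linear programming.
- **(H2)** In (II), (III) and (VI), the quantifier $\forall C$ may be restricted to the matrices $C_s$. In (IV), (V) and (VI), the quantifier $\forall\lambda$ may be restricted to the vectors $\lambda_s$.
- **(H3)** Type (IV) can be checked in time $2^pL^{O(1)}$, and type (V) by one linear system of size $2^pL^{O(1)}$.

### 2.1 Sparse directions

Take a maximal linearly independent set of rows of $A_J$ and extend it by unit rows to a nonsingular matrix. Let $G$ be the inverse of this matrix. After the substitution $d=G\sigma$, the cone $T$ is described by $\sigma_i\le0$ for $i\le\operatorname{rank}A_J$, together with $k$ further inequalities $H\sigma\le0$.

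**Lemma 3**

*(a) In time $L^{O(k+1)}$ one can compute a matrix $D$ with $N=\{c;\ Dc\ge0\}$.*

*(b) For every $C\in\mathbb R^{p\times n}$ and $d\in T$ there is $d'=G\sigma'\in T$ such that $Cd'=Cd$ and $\sigma'$ has at most $k+p$ nonzero entries.*

**Proof** (a) The orthants of the $\sigma$-space cut $T$ into pointed cones, whose extreme rays together generate $T$. Each such ray spans a line defined by $n-1$ of the $n+k$ equations $\sigma_j=0$, $H_{i*}\sigma=0$. There are $\binom{n+k}{k+1}$ choices of these equations. For each choice that defines a line, keep those of its two directions that lie in $T$. The negatives of the resulting vectors $d$ form the rows of $D$.

(b) Write $d=G\sigma$. Apply Carathéodory's theorem for cones to the columns of $\binom{H}{CG}$, the $j$th column multiplied by the sign of $\sigma_j$. This gives $\sigma'$ with at most $k+p$ nonzero entries, each having the sign of the corresponding entry of $\sigma$, such that $H\sigma'=H\sigma$ and $CG\sigma'=CG\sigma$. Hence $G\sigma'\in T$. $\square$

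### 2.2 Cases (II), (V) and (VI)

With $D$ from Lemma 3, the tests of Hladík (2023, Sect. 2) carry over once the inverse of $D$ is avoided.

**Proposition 4** *Put $E=DC_c^T-|D|C_\Delta^T$. The point $x^*$ is*

- *(II)-efficient if and only if $E\lambda\ge0$ for some $\lambda\in\boldsymbol\lambda$;*
- *(VI)-efficient if and only if $E\lambda_c-|E|\lambda_\Delta\ge0$;*
- *(V)-efficient if and only if the system $DC^T\lambda_c-F\lambda_\Delta\ge0$, $-F\le DC^T\le F$, $C\in\boldsymbol C$ is solvable in $C$ and $F$.*

*Each condition can be tested in time $L^{O(k+1)}$.*

**Proof** For fixed $\lambda>0$, the entrywise minimum of $DC^T\lambda$ over $\boldsymbol C$ is $E\lambda$. For a fixed matrix $Y$, the entrywise minimum of $Y\lambda$ over $\boldsymbol\lambda$ is $Y\lambda_c-|Y|\lambda_\Delta$. The first observation gives (II). The second gives (VI) with $Y=E$, and (V) with $Y=DC^T$. All three conditions are linear and have size $L^{O(k+1)}$. $\square$

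### 2.3 Case (III)

**Proposition 5** *Type (III) can be checked in time $L^{O(k+p)}$.*

**Proof** Suppose that $x^*$ is not (III)-efficient. Then, for some $C\in\boldsymbol C$, the compact convex set $\{C^T\lambda;\ \lambda\in\boldsymbol\lambda\}$ misses $N$. Strict separation gives $d\in T$ with $\lambda^TCd>0$ for all $\lambda\in\boldsymbol\lambda$. By Lemma 3(b), we may take $d$ in a subspace spanned by $\min(n,k+p)$ columns of $G$.

Put $s_j=1$ if $d_j\ge0$, and $s_j=-1$ otherwise. Then $C_sd=C_cd+C_\Delta|d|\ge Cd$, so $C_s^T\lambda\notin N$ for all $\lambda\in\boldsymbol\lambda$. It therefore suffices to test, by linear programming, the matrices $C_s$ whose sign vectors arise from these subspaces.

There are at most $n^{k+p}$ subspaces. Let $\phi(n,r)$ be the largest number of patterns in $\{-,0,+\}^n$ taken by $n$ linear forms on $\mathbb R^r$. A new form splits only those cells that meet its kernel, so $\phi(n,r)\le\phi(n-1,r)+2\phi(n-1,r-1)$. By induction, $\phi(n,r)\le(2n+1)^r$. The patterns on each subspace can be listed by adding one coordinate at a time and testing the three extensions of each pattern by linear programming. $\square$

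### 2.4 Certificates in the general case

For (II) and (V), the characterizations of Hladík (2023) are systems of exponential size, so membership in co-NP needs an argument.

**Proposition 6** *For each of the six types, checking belongs to co-NP.*

**Proof** Type (I) is covered by (H1). For (III), (IV) and (VI), by (H2), a failure is certified by one or two sign vectors and verified by linear programming.

Type (II) fails if and only if the convex sets $\{\lambda\in\boldsymbol\lambda;\ C_s^T\lambda\in N\}\subseteq\mathbb R^p$ have no common point. By Helly's theorem, at most $p+1$ of them already have none. Their sign vectors form a certificate, which one linear program verifies. For (V), apply the same argument to the sets $\{C\in\boldsymbol C;\ C^T\lambda_s\in N\}\subseteq\mathbb R^{p\times n}$, using at most $pn+1$ sign vectors. $\square$

## 3 Existence of an efficient solution

### 3.1 Upper bounds

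**Proposition 7** *For each type, existence belongs to $\Sigma_2^{\mathrm P}$. It belongs to NP on every class of instances on which checking is polynomial.*

**Proof** Let $x^*$ be efficient. The nonempty polyhedron $\{x;\ Ax\le b,\ A_Jx=b_J\}$ contains a rational point of size polynomial in $L$ (Schrijver 1998, Chap. 10). The normal cone at that point contains $N$, so the point is efficient of the same type. Guess it and check it, using Proposition 6 in the general case. $\square$

**Lemma 8** *Let $\varphi$ be a nonnegative function on a box, affine in each coordinate separately. If $\varphi\le0$ at some relative interior point, then $\varphi$ vanishes on the box.*

**Proof** Each value of $\varphi$ is a convex combination of its values at the vertices. At a relative interior point, all coefficients of this combination are positive. $\square$

The midpoint heuristic turns out to be exact for (VI). The analogous use of the midpoint scenario is familiar from minmax regret optimization (Kasperski and Zieliński 2006).

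**Proposition 9** *If a (VI)-efficient solution exists, then (2) with $\lambda_c$ and $C_c$ has an optimal solution, and each such solution is (VI)-efficient. Hence, for (VI), existence reduces to checking in polynomial time.*

**Proof** Let $x^*$ be (VI)-efficient. It is optimal for the midpoint data. If $\hat x$ is another such optimum, Lemma 8 shows that $\lambda^TC(x^*-\hat x)$ vanishes on $\boldsymbol\lambda\times\boldsymbol C$. So $\hat x$ is optimal in every scenario. $\square$

### 3.2 Polytopes that evaluate circuits

A *circuit* has gates $1,\dots,q$ and a strictly lower triangular matrix $W\in\mathbb Z^{q\times q}$. For *biases* $c\in\mathbb R^q$, the inputs $r$ and the outputs $y$ of the gates are defined recursively by

$$r=c+Wy,\qquad y_i=\max(r_i,0).$$

The circuit may also have a *terminal*. This consists of a nonempty polytope $Q\subseteq[0,1]^\nu$, a matrix $V\in\mathbb Z^{\nu\times q}$ and biases $c'\in\mathbb R^\nu$. Its input is $\rho=c'+Vy$. If there is no terminal, everything below that refers to it is omitted.

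Let $\omega$ be the largest $\ell_1$-norm of a column of $\binom WV$, and put $K=2\omega+2$. With the circuit we associate the linear program in the variables $(x,w,z)$

$$
\begin{aligned}
\max\ \ &c^Tx+c'^Tz\\
\text{subject to}\ \ &z\in Q,\\
&Kw_{i+1}\le w_i\le Kw_{i+1}+1, && i=1,\dots,q,\\
&0\le x_i\le h_i:=w_i+(W^Tx)_i+(V^Tz)_i, && i=1,\dots,q,
\end{aligned}\tag{3}
$$

where $w_{q+1}:=1$. The biases appear only in the objective. Note that $h_i$ involves $x_j$ only for $j>i$.

Let $\overline w$ be the vector for which all upper bounds on $w$ are tight. It is the entrywise largest feasible $w$. For a set $S$ of gates and $z\in Q$, let $X(S,z)$ be the point with this $z$, with $w=\overline w$, with $x_i=h_i$ for $i\in S$, and with $x_i=0$ for $i\notin S$. Without a terminal we write $X(S)$.

**Lemma 10**

*(a) The feasible set of (3) is a polytope containing all points $X(S,z)$, and $h>0$ on it. The degeneracy of $(x,w,z)$ equals that of $z$ in $Q$. Without a terminal, the feasible set is a nondegenerate combinatorial cube.*

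*(b) The point $X(S,z)$ is optimal if $z$ maximizes $\rho^Tz$ on $Q$, $r_i\ge0$ for $i\in S$, and $r_i\le0$ for $i\notin S$.*

*(c) If $(x,w,z)$ is optimal, then $z$ maximizes $\rho^Tz$ on $Q$. Moreover, $x_i>0$ whenever $r_i>0$, and $x_i=0$ whenever $r_i<0$.*

**Proof** (a) Let $z$ and $w$ satisfy their constraints, and let $0\le x_j\le h_j$ for all $j>i$. We show by downward induction on $i$ that $0<h_i<2w_i$. Indeed, $0\le x_j<2w_j\le2w_i/K$ for $j>i$, and $0\le z_l\le1\le w_i/K$ for all $l$. Hence $|h_i-w_i|\le2\omega w_i/K<w_i$. This gives boundedness, positivity of $h$ and feasibility of $X(S,z)$.

Order the variables as $z,w_q,\dots,w_1,x_q,\dots,x_1$. Each of the $2q$ pairs of constraints in (3) confines one new variable to an interval of positive length that depends only on earlier variables. So at most one constraint of a pair is active, and an active one raises the rank by one. This proves the claim on degeneracy. Every choice of at most one constraint from each pair is the active set of some point. Without a terminal, the face lattice is therefore that of a cube.

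(b), (c) Substituting $c=r-Wy$ and $c'=\rho-Vy$ gives

$$c^Tx+c'^Tz=y^Tw+\rho^Tz-y^T(h-x)-(y-r)^Tx .$$

Since $y\ge0$ and $y-r\ge0$, the objective is at most $y^T\overline w+\max_{z\in Q}\rho^Tz$. The points described in (b) attain this bound, and at least one such point exists.

Consequently, every optimal solution maximizes $\rho^Tz$ on $Q$ and satisfies $y^T(h-x)=(y-r)^Tx=0$. If $r_i>0$, this forces $x_i=h_i>0$. If $r_i<0$, it forces $x_i=0$. $\square$

### 3.3 From biases to costs and weights

In our circuits, each bias is either an integer constant or ranges independently over an interval with integer endpoints. Each variable bias is labelled *chosen* or *adverse*. A feasible point of (3) is

- *strongly stable* if some values of the chosen biases make it optimal for all values of the adverse ones;
- *weakly stable* if, for all values of the adverse biases, some values of the chosen ones make it optimal.

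Strong stability implies weak stability.

To obtain an instance of (1), let the first criterion have weight $1$. It carries the constant biases and, as interval costs, one of the two groups of variable biases. Each bias of the other group is *realized as a weight*. If its range is $[\underline c,\overline c]$, put $2\underline c-\overline c$ at its position in the first criterion. Then add a new criterion with weight in $[1,2]$, whose only nonzero entry is $\overline c-\underline c$ at the same position. The scalarized coefficient now ranges exactly over $[\underline c,\overline c]$.

The two possibilities are as follows.

| Realized as weights | Strong stability | Weak stability | Number of criteria |
|---|---|---|---|
| chosen biases | (II) | (III) | 1 + number of chosen biases |
| adverse biases | (V) | (IV) | 1 + number of adverse biases |

If there are no chosen biases, both kinds of stability also coincide with (VI)-efficiency.

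We describe a gate by writing its input as an affine function of earlier outputs. A *source* is a gate whose input is its own nonnegative bias, so that its output equals this bias.

### 3.4 Encoding formulas

**The decoder.** Let $\xi_1,\dots,\xi_a$ be Boolean variables. Take a source with chosen bias $\theta\in[0,4]$. For each $i$, take two gates, named after the literals $\xi_i$ and $\neg\xi_i$, with inputs $t_i$ and $-t_i$, where

$$t_1=\theta-2,\qquad t_{i+1}=4(y_{\xi_i}+y_{\neg\xi_i})-6=4|t_i|-6 .$$

A feasible point $X$ defines an assignment $\xi(X)$: the variable $\xi_i$ is true if and only if the $x$-coordinate of gate $\xi_i$ is positive. If $a=0$, the decoder is omitted.

**Lemma 11**

*(a) For every assignment $\xi$ there is $\theta(\xi)\in[0,4]$ for which the gates of true literals have inputs at least $1$, and those of false literals have inputs at most $-1$.*

*(b) Whenever $X$ is optimal, $y_\ell=0$ for every literal $\ell$ that is false under $\xi(X)$.*

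**Proof** (a) Put $t_a=\pm1$ and, going backwards, $t_i=\pm(t_{i+1}+6)/4$, taking the plus sign exactly when the corresponding variable is true. Then $1\le|t_i|\le2$ for all $i$ and the recursion holds. Set $\theta(\xi)=t_1+2$.

(b) By Lemma 10(c), $t_i\ge0$ if the coordinate of gate $\xi_i$ is positive, and $t_i\le0$ otherwise. $\square$

**The switch.** Suppose that some gates are declared *penalty gates*. The switch consists of two more gates. The first has input $1$ minus the sum of the penalty outputs; call its output $\gamma$. The second has input $\gamma+u$, with an adverse bias $u\in[-1,1]$. It has two properties.

- **(S1)** If all penalty inputs are nonpositive, then $\gamma=1$ and both switch inputs are nonnegative for every $u$.
- **(S2)** If the penalty outputs sum to at least $1$, then the last input equals $u$. By Lemma 10(c), no point is optimal both in such a scenario with $u=1$ and in such a scenario with $u=-1$.

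**Universal variables.** Consider a formula

$$\Phi(\xi,\eta)=\bigwedge_{j=1}^{\mu}\ \bigvee_{\tau\in\Phi_j}\tau ,\qquad \mu\ge1,$$

in which each *term* $\tau$ is a conjunction of literals in $\xi_1,\dots,\xi_a,\eta_1,\dots,\eta_g$. Say that $\xi$ *blocks* $\Phi$ if $\Phi(\xi,\eta)$ is false for every $\eta$. Deciding whether a blocking assignment exists is $\Sigma_2^{\mathrm P}$-complete, even if every term is a single literal (Stockmeyer 1976; Wrathall 1976). For $a=0$, the question is whether $\Phi$ is unsatisfiable.

To the decoder we add $g$ sources with adverse biases $\eta_i\in[0,1]$. Write $y_{\eta_i}=\eta_i$ and $y_{\neg\eta_i}=1-\eta_i$, and define

$$v_\tau=1-\sum_{\ell\in\tau}y_{\neg\ell},\qquad 
\psi=\sum_{j=1}^\mu\max\Bigl(0,\max_{\tau\in\Phi_j}v_\tau\Bigr).$$

Each $v_\tau$ is an affine function of the outputs with integer coefficients. We always have $v_\tau\le1$, and hence $\psi\le\mu$.

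**Lemma 12**

*(a) If $\xi$ blocks $\Phi$ and $\theta=\theta(\xi)$, then $\psi\le\mu-1$ for all $\eta\in[0,1]^g$.*

*(b) If no assignment blocks $\Phi$, then for every feasible $X$ there is $\eta\in\{0,1\}^g$ with the following property. In every scenario with this $\eta$ in which $X$ is optimal, each $\Phi_j$ contains a term with $v_\tau=1$.*

**Proof** (a) The function $\psi$ is convex in $\eta$, so we may assume that $\eta$ is binary. Then some $\Phi_j$ consists of false terms only. Each of them contains a literal $\ell$ with $y_{\neg\ell}\ge1$, so the $j$th summand of $\psi$ is zero.

(b) Take $\eta$ for which $\Phi(\xi(X),\eta)$ is true. By Lemma 11(b), $y_{\neg\ell}=0$ for every literal $\ell$ of a true term. $\square$

### 3.5 Three reductions

Each circuit below is constructed in polynomial time. Its data, including $K$, are integers bounded by a polynomial in the length of the formula. Let $S(\xi)$ denote the set of all sources, all switch gates, and the decoder gates of the literals true under $\xi$.

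**Proposition 13** *For a CNF formula in $\xi$, there is a circuit without a terminal, with one chosen and one adverse bias, such that the following holds. If the formula is satisfiable, a strongly stable point exists. Otherwise, no point is weakly stable.*

**Proof** Take the decoder, a penalty gate with input $1-\sum_{\ell\in\Gamma}y_\ell$ for each clause $\Gamma$, and the switch.

If $\xi$ satisfies the formula, choose $\theta=\theta(\xi)$. All penalty inputs are then nonpositive. By (S1) and Lemma 10(b), $X(S(\xi))$ is optimal for every $u$.

If the formula is unsatisfiable, then for any feasible $X$ the assignment $\xi(X)$ violates some clause. By Lemma 11(b), the penalty output of this clause equals $1$ whenever $X$ is optimal. By (S2), $X$ is not weakly stable. $\square$

**Proposition 14** *For $\Phi(\xi,\eta)$ there is a circuit with a terminal, whose only chosen bias is $\theta$, such that the following holds. If $\xi$ blocks $\Phi$, then $X(S(\xi),0)$ is strongly stable and has degeneracy $\mu-1$. If no assignment blocks $\Phi$, no point is weakly stable.*

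**Proof** Take the decoder and the sources $\eta_i$. The terminal polytope is the pyramid

$$Q=\Bigl\{z;\ z_{j\tau}\ge0\ \ (\tau\in\Phi_j),\quad \sum_{\tau\in\Phi_j}z_{j\tau}\le z_0\ \ (j=1,\dots,\mu),\quad z_0\le1\Bigr\}.$$

The terminal inputs are $\rho_{j\tau}=v_\tau$ and $\rho_0=u$, with an adverse bias $u\in[-\mu-1,-\mu+1]$. At $z=0$ there are $\nu-1+\mu$ active constraints, and their rank is $\nu$. So the degeneracy is $\mu-1$. For fixed $z_0\in[0,1]$, the maximum of $\rho^Tz$ on $Q$ equals $z_0(\psi+u)$.

Let $\xi$ block $\Phi$, and choose $\theta=\theta(\xi)$. By Lemma 12(a), $\psi+u\le0$ for all adverse values. So $X(S(\xi),0)$ is always optimal, by Lemma 10(b).

Now let no assignment block $\Phi$, and suppose that $X$ is weakly stable. Take $\eta$ from Lemma 12(b). For $u=-\mu+1$, any scenario in which $X$ is optimal has $\psi+u=1$, which forces $z_0=1$ by Lemma 10(c). For $u=-\mu-1$ we have $\psi+u<0$, which forces $z_0=0$. This is a contradiction. $\square$

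**Proposition 15** *For $\Phi(\xi,\eta)$ there is a circuit without a terminal, with $g+1$ adverse biases and $\mu$ chosen biases besides $\theta$, such that the following holds. If $\xi$ blocks $\Phi$, then $X(S(\xi))$ is weakly stable. If no assignment blocks $\Phi$, no point is weakly stable.*

**Proof** Take the decoder, the sources $\eta_i$, and $\mu$ further sources with chosen biases $\zeta_j\in[0,1]$. Add penalty gates with inputs

$$v_\tau-\zeta_j\quad(j=1,\dots,\mu,\ \tau\in\Phi_j)\qquad\text{and}\qquad\sum_{j=1}^\mu\zeta_j-(\mu-1),$$

followed by the switch.

Let $\xi$ block $\Phi$. Given $\eta$ and $u$, choose $\theta=\theta(\xi)$, and let $\zeta_j$ be the $j$th summand of $\psi$. By Lemma 12(a), all penalty inputs are nonpositive. By (S1) and Lemma 10(b), $X(S(\xi))$ is optimal.

Let no assignment block $\Phi$. Given a feasible $X$, take $\eta$ from Lemma 12(b). Whenever $X$ is optimal with this $\eta$, the penalty outputs sum to at least

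$$\sum_{j=1}^\mu(1-\zeta_j)+\sum_{j=1}^\mu\zeta_j-(\mu-1)=1 .$$

By (S2), $X$ is not weakly stable. $\square$

If $a=0$, the points named in Propositions 14 and 15 can be computed in polynomial time. Such a point is stable if and only if $\Phi$ is unsatisfiable. These propositions therefore also give reductions to the checking problem.

### 3.6 Proofs of the main theorems

**Proof of Theorem 1** The upper bounds for checking follow from (H1), (H3) and Propositions 4–6. Those for existence then follow from (H1) and Propositions 7 and 9.

For the lower bounds, we use the two realizations of Sect. 3.3. Adding zero criteria of weight $1$ increases $p$ and changes nothing else.

1. Proposition 13 shows that existence is NP-hard for (II)–(V), with $p=2$, one interval cost and one interval weight. The feasible set is a nondegenerate cube by Lemma 10(a).
2. Proposition 14, with $\theta$ realized as a weight, shows that existence is $\Sigma_2^{\mathrm P}$-hard for (II) and (III) with $p=2$. The other realization gives the same for (IV) and (V) with $p$ free.
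3. Proposition 15 shows that existence is $\Sigma_2^{\mathrm P}$-hard for (III) and (IV) with $k=0$ and $p$ free.
4. For $a=0$, Proposition 14 shows that checking is co-NP-hard for (II), (III) and (VI) with $p=1$, and for (V) with $p$ free. It also shows that existence is co-NP-hard for (VI) with $p=1$.
5. For $a=0$, Proposition 15 shows that checking is co-NP-hard for (III) and (IV) with $k=0$ and $p$ free.

Together these cover all hardness entries of Table 1. In the existence instances, the feasible sets are bounded and the data are polynomially bounded integers. $\square$

**Proof of Theorem 2** Part (a) is Propositions 4 and 5.

(b) Under ETH, no algorithm decides in time $f(\mu)\,n_0^{o(\mu)}$ whether a graph on $n_0$ vertices has an independent set of size $\mu$ (Chen et al. 2006; Cygan et al. 2015, Chap. 14).

Given a graph and $\mu\le n_0$, let $\Phi_j$ contain one term $\tau_{ji}$ for each vertex $i$. For $j<j'$, say that $\tau_{ji}$ and $\tau_{j'i'}$ conflict if $i$ and $i'$ are equal or adjacent. For each conflicting pair, introduce a new $\eta$-variable, put it into the first term, and put its negation into the second. An empty term counts as true.

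A set of terms can be made true simultaneously if and only if no two of them conflict. So $\Phi$ is satisfiable if and only if the graph has an independent set of size $\mu$. Here $a=0$, and $\Phi$ has length polynomial in $n_0$.

Proposition 14 turns $\Phi$ into a checking instance with $k=\mu-1$. One realization covers (II), (III) and (VI) with $p=1$, and the other covers (V). Proposition 15, with the chosen biases realized as weights, gives an instance of (III) with $k=0$ and $p=\mu+1$.

(c) Under SETH, there is no $\varepsilon>0$ for which satisfiability of CNF formulas in $g$ variables is decidable in time $(2-\varepsilon)^g$ times a polynomial in their length (Cygan et al. 2015, Chap. 14). Apply Proposition 15 with $a=0$ and realize the adverse biases as weights. This gives an instance of checking (IV) with $k=0$ and $p=g+2$. $\square$

## 4 Examples

**Example 1** In Example 1 of Hladík (2023), the feasible set is given by $x_1+x_2\le10$, $x_2\le5$, $x\ge0$, and

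$$\boldsymbol C=\begin{pmatrix}[5,6]&[-1,1]\\ [0,1]&[7,8]\end{pmatrix},\qquad\boldsymbol\lambda=([1,2],[1,2])^T .$$

The midpoint objective is proportional to $6x_1+7.5x_2$ and is maximized at $(5,5)^T$. Hladík shows that this point is not (VI)-efficient. Proposition 9 adds that no other point is.

**Example 2** The midpoint heuristic can fail for each of (II)–(V). Take the feasible set $0\le x_2\le1$, $0\le x_1\le1+x_2$, the weights $\boldsymbol\lambda=(1,[1,2])^T$, and the cost matrices

$$\boldsymbol C^{1}=\begin{pmatrix}-7&[-1,1]\\4&0\end{pmatrix},\qquad 
\boldsymbol C^{2}=\begin{pmatrix}[-3,1]&-3\\0&2\end{pmatrix}.$$

Both give the objective $\theta x_1+ux_2$ with $\theta\in[-3,1]$ and $u\in[-1,1]$. They are the two realizations of a circuit with inputs $r_1=\theta$ and $r_2=y_1+u$, where $\theta$ is chosen, $u$ is adverse, and the vector $w$ is replaced by constants.

For $\theta=1$, the point $(2,1)^T$ is optimal for every $u$. It is therefore (II)-efficient for $\boldsymbol C^1$ and (V)-efficient for $\boldsymbol C^2$.

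No other point is even weakly stable. The value $u=1$ forces $x_2=1$. Such a point can be optimal for $u=-1$ only if $\theta=1$, and this forces $x_1=2$. The midpoint objective, however, is $-x_1$, and all its optimal solutions have $x_1=0$.

## 5 Extension to percentage tolerances

Costs are often known up to a percentage of their nominal values. This is the setting of the transportation example of Hladík (2023), where type (II) is preferred. Under such tolerances, (II) indeed behaves differently from (III)–(V).

**Theorem 16** *Fix a rational number $\delta\in(0,1)$.*

*(a) Suppose that $p$ is fixed and $C_\Delta\ge\delta|C_c|$. If the degeneracy of the feasible set is bounded, then in polynomial time one can find a (II)-efficient solution or show that none exists. Without this bound, existence for (II) belongs to co-NP.*

*(b) Existence is NP-complete for each of (III), (IV) and (V), even if $C_\Delta=\delta|C_c|$, $p=2$ and the feasible set is a nondegenerate combinatorial cube.*

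**Proof** Put $\kappa=\lceil2/\delta\rceil$.

(a) For the $i$th weight, consider the values

$$\underline\lambda_i\,2^{j}(1+j'/\kappa),\qquad 0\le j\le\log_2(\overline\lambda_i/\underline\lambda_i),\quad 0\le j'<\kappa,$$

with $j,j'$ integers. They form a grid of $(O(L/\delta))^p$ weight vectors. For each grid vector, compute one optimal solution of (2) with the matrix $C_c$, if there is one. We claim that the resulting list contains a (II)-efficient solution whenever one exists.

Let $x^*$ be (II)-efficient with weights $\lambda$. Round each $\lambda_i$ down to the nearest grid value $\lambda_i'$, so that $0\le\lambda_i-\lambda_i'\le\delta\lambda_i/2$. The matrix $C'=\operatorname{diag}(\lambda_i'/\lambda_i)\,C_c$ satisfies $|C'-C_c|\le C_\Delta/2$. Hence it lies in the relative interior of $\boldsymbol C$.

Since $\lambda^TC'=\lambda'^TC_c$, the point $x^*$ is optimal for the grid vector $\lambda'$. So the list contains an optimum $\hat x$ for $\lambda'$. The function $C\mapsto\lambda^TC(x^*-\hat x)$ is nonnegative on $\boldsymbol C$ and zero at $C'$. By Lemma 8 it vanishes on $\boldsymbol C$, so $\hat x$ is (II)-efficient.

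For bounded degeneracy, check each listed point by Proposition 4. In general, nonexistence is certified by one certificate from Proposition 6 for each listed point.

(b) Membership in NP follows from Theorem 1. For hardness, we make the circuit of Proposition 13 homogeneous. Use three sources with positive biases $\alpha,\beta,\theta$, and give all other gates zero bias. Put

$$t_1=2\kappa(\theta-\alpha),\qquad t_{i+1}=4|t_i|-6\alpha .$$

Replace the constant $1$ by $\alpha$ in the penalty gates and in the first switch gate. Give the last gate the input $\gamma+\beta-\alpha$.

Apart from the sources and the last gate, all inputs are $\alpha$ times those of the original circuit with first decoder input $t_1/\alpha$. If $\xi$ satisfies the formula and $t_1/\alpha=\theta(\xi)-2$, then $\gamma=\alpha$, the last input is $\beta>0$, and $X(S(\xi))$ is optimal. If the formula is unsatisfiable, then $\gamma=0$ in every scenario. In that case no point is optimal both in a scenario with $\beta>\alpha$ and in one with $\beta<\alpha$.

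The first criterion has weight $1$. It has the entry $[1-\delta,1+\delta]$ at the source $\alpha$ and at one of the sources $\beta,\theta$. The second criterion has the same entry at the remaining source, and its weight ranges over $[1/R,R]$, where $R=2(1+\delta)/(1-\delta)$. All other entries are zero, so $C_\Delta=\delta|C_c|$. For every $C\in\boldsymbol C$, the ratio of the remaining bias to $\alpha$ is at most $1/2$ for $\lambda_2=1/R$, and at least $2$ for $\lambda_2=R$.

For (III), put $\theta$ in the second criterion. For every $C$, the quantity $t_1/\alpha$ covers $[-2,2]$ as $\lambda_2$ varies. A satisfying assignment thus gives a (III)-efficient point. If there is none, the cost matrices with $\alpha=1$ and $\beta=1\pm\delta$ rule out every point.

For (IV) and (V), put $\beta$ in the second criterion. With $\alpha=1$, the input $t_1$ covers $[-2,2]$ as $\theta$ ranges over $[1-\delta,1+\delta]$. A satisfying assignment thus gives a (V)-efficient point, which is also (IV)-efficient. If there is none, the weights $\lambda_2=1/R$ and $\lambda_2=R$ show that no point is (IV)-efficient, and hence none is (V)-efficient. $\square$

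## 6 Conclusion

We classified checking and existence for all six concepts of efficiency, according to whether the number of criteria and the degeneracy are bounded. For (I) and (VI), existence is no harder than checking. For the four concepts with mixed quantifiers, existence lies one level higher in the polynomial hierarchy as soon as there are two criteria. A fixed percentage tolerance removes this jump for (II) when the number of criteria is fixed, but not for (III)–(V).

Our lower bounds use specially constructed polytopes. We have not determined which of them persist for structured feasible sets such as transportation polytopes.
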